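# Twisted particle filters and the number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal twisted particle filter of Whiteley and Lee has zero variance growth for every number of particles $N$. We ask how the accuracy of a filter which is not optimal can depend on $N$. For the twisted filter with any fixed lookahead, the variance growth rates can approximate any nonnegative sequence. With a lookahead of two or more steps, the set of $N$ for which the likelihood estimate is asymptotically exact can be any set of positive integers, even when the twisting functions converge uniformly to the optimal ones. Bootstrap filters are more rigid. We characterize their possible growth rates by a convexity condition, and prove that asymptotic exactness always passes from more particles to fewer, although not from fewer to more.

## 1. Introduction

Let $X_0,\dots,X_n$ be the hidden chain of a hidden Markov model, with initial law $M_0$ and transition kernels $M_1,\dots,M_n$. Fix a record of observations, and let $G_p(x)$ be the likelihood of the $p$th observation when $X_p=x$. The marginal likelihood of the record is
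$$Z=E\prod_{p=0}^nG_p(X_p).$$
We call any such collection $(M_p,G_p)_{p\le n}$, with each potential $G_p$ bounded and strictly positive, a *model*.

For a probability measure $\mu$ and a positive function $f$, write $f\cdot\mu$ for the probability measure proportional to $f\,d\mu$. Given bounded positive functions $\psi_0,\dots,\psi_n$, the twisted particle filter of Whiteley and Lee [14] produces an unbiased estimate of $Z$ as follows.

> **Algorithm 1.** For $p=0,\dots,n$:
> - Set $\mu_p=M_0$ if $p=0$, and $\mu_p=(G_{p-1}\cdot\eta_{p-1})M_p$ otherwise.
> - Draw one particle, with a uniformly chosen index, from $\psi_p\cdot\mu_p$. Draw the other $N-1$ independently from $\mu_p$.
> - Let $\eta_p$ be the empirical measure of these particles $\zeta_p^1,\dots,\zeta_p^N$.
>
> Report $Z^N=\prod_{p=0}^n\eta_p(G_p)\,\mu_p(\psi_p)/\eta_p(\psi_p)$.

Put $G_t=1$ for $t>n$, and define
$$h_p(x)=E\Big[\prod_{t\ge p}G_t(X_t)\Bigm|X_p=x\Big],\qquad \psi_p(x)=E\Big[\prod_{t=p}^{p+\ell-1}G_t(X_t)\Bigm|X_p=x\Big].\tag{1.1}$$
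Twisting by $h$ gives $Z^N=Z$. Twisting by its approximation $\psi$, as proposed in [14, Section 4.2], gives what we call the *lag-$\ell$ filter*. The case $\ell=0$ is the bootstrap filter, which we also call the *standard* filter.

Existing theory suggests that more particles are better. Under mixing conditions, the relative variance of $Z^N$ grows in time at an exponential rate of order at most $1/N$, for both standard [5] and twisted filters [14, Proposition 5]. When $n$ and $N$ grow in proportion, the standard log-estimate is asymptotically normal with variance proportional to $n/N$ [4], and rules for choosing $N$ rest on this behavior [6]. For a plain average of independent weights, each added sample improves the estimate in the convex order; see [3]. Sherlock, Thiery and Lee [13] note that a particle filter may improve much faster than an average when $N$ is small. Later work on twisting [1, 11, 12] carries the construction to other particle systems.

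It is familiar that resampling can do harm, and one can easily make $N=1$, which involves none, beat $N=2$. But we know of no result describing which dependence on $N$ is possible. The question is suggested by [14, Theorem 1]. The optimal twist is the same for all $N$, so a twisted filter with zero variance growth for one $N$ has it for all. Does anything of this survive when the filter is only nearly optimal?

*Variance growth rates.* Let $\Upsilon_N$ be the exponential growth rate of the relative second moment, as defined in [14]. Our first result, Theorem 1, says that for every $\ell\ge1$ the sequence $(\Upsilon_N)$ can approximate any nonnegative sequence. For the standard filter, Theorem 3 identifies the sequences that can be approximated. The main constraint is that $\Upsilon_N-\log(1-1/N)$ is convex in $\log(N-1)$. This still allows every ordering of $\Upsilon_1,\dots,\Upsilon_K$.

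*Accuracy in probability.* A variance can be dominated by events that are never observed, so we also study the law of the estimate. Say that a filter is *asymptotically exact* with $N$ particles, along a sequence of models, if $Z^N/Z\to1$ in probability. Theorem 2 shows that for $\ell\ge2$ the errors $\log(Z^N/Z)$ can be asymptotically normal with arbitrarily prescribed variances. For example, there is a four-state model on which the lag-2 filter, with probability $0.99$ for each $N\le1000$, is within one percent of $Z$ if $N$ is prime and is below $Z/100$ otherwise.

*Standard filters.* Theorem 4 shows that this cannot happen in the limit without twisting. With no mixing assumption and no bound on the time horizon, a standard filter which is asymptotically exact with $N$ particles is also asymptotically exact with fewer. It can nevertheless fail completely with $N+1$. Proposition 5 shows that this last failure requires data not generated by the model.

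Section 2 gives notation and ways of combining models. Sections 3 and 4 treat twisted and standard filters, and Section 5 discusses consequences and limitations. The longer proofs are in the Appendix.

## 2. Particle laws and combinations of models

### 2.1. Notation and conventions

Write $\mathsf P^\psi$ for the law of the particles in Algorithm 1, and $\mathsf P$ for the standard law. Put
$$R_N=Z^N/Z,\qquad V_N=\operatorname{Var}R_N .$$
As in [1], we twist the initial generation too. Adding a deterministic first time step recovers the convention of [14]. A model is *positive* if its state space is finite and all its initial and transition probabilities are positive.

A *stationary model* is one satisfying hypotheses (H1) and (H2) of [14]. Thus the kernels and potentials are driven by a stationary ergodic environment, the potentials are bounded above and away from zero, and the kernels lie between two positive multiples of a fixed probability measure. By [14, Proposition 4], $n^{-1}\log(1+V_N)$ then converges almost surely to a constant $\Upsilon_N$.

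Let $\mathcal U_\ell$ be the closure, under pointwise convergence, of the set of sequences $(\Upsilon_N)_{N\ge1}$ obtained from the lag-$\ell$ filter in stationary models.

### 2.2. Change of measure

The following identity underlies the optimality results of [1, 14].

**Lemma 1.** *For every $\psi$,*
$$R_N=\prod_{p=0}^n\frac{\eta_p(h_p)/\mu_p(h_p)}{\eta_p(\psi_p)/\mu_p(\psi_p)}=\frac{d\mathsf P^h}{d\mathsf P^\psi},\qquad\text{and hence}\qquad V_N=\mathsf E^h[R_N-1].$$

*Proof.* We have $\mu_0(h_0)=Z$, $h_n=G_n$ and $\mu_{p+1}(h_{p+1})=\eta_p(h_p)/\eta_p(G_p)$, so the product telescopes to $R_N$. Under $\mathsf P^\psi$, generation $p$ has conditional density $\eta_p(\psi_p)/\mu_p(\psi_p)$ with respect to $\mu_p^{\otimes N}$. ∎

### 2.3. Concatenation

To *concatenate* models, run them one after another, starting each from its own initial law regardless of the preceding state.

**Lemma 2.** *Consider the lag-$\ell$ filter, with $\ell\ge0$.*

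1. *In a concatenation, $R_N$ is a product of independent factors distributed as the ratios $R_N$ of the parts.*
2. *Repeating a positive model of $m$ time steps periodically, with a uniformly random phase, gives a stationary model with $\Upsilon_N=m^{-1}\log(1+V_N)$.*
3. *For a finite state space and a fixed horizon, $h$, $\psi$, $V_N$ and the law of $R_N$ depend continuously on the kernels.*

*Proof.* Later parts multiply $h_p$ and $\psi_p$ by constants, which have no effect, and each part starts afresh. This proves (1).

Hypotheses (H1) and (H2) are immediate in (2). The formula follows from (1), because incomplete periods contribute bounded factors.

For (3), the particle system has finitely many histories. Their probabilities and the corresponding values of $R_N$ are rational functions of the kernels with positive denominators. ∎

**Lemma 3.** *Let $R$ be a product of independent factors of mean one, each within $\varepsilon$ of one. Suppose $\varepsilon\to0$ and the sum of their variances tends to $v\in[0,\infty]$. If $v<\infty$, then $\log R\Rightarrow\mathcal N(-v/2,v)$. If $v=\infty$, then $R\to0$ in probability.*

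*Proof.* The logarithm of a factor of variance $V$ is $O(\varepsilon)$. It has mean $-\frac12V(1+O(\varepsilon))$ and variance $V(1+O(\varepsilon))$. Apply Lindeberg's theorem or Chebyshev's inequality. ∎

## 3. Twisted particle algorithms

Our examples use one device to control where the lookahead errs. Suppose the chain does not move after time $p$. Then (1.1) gives
$$\psi_p=h_p/h_{p+\ell},\tag{3.1}$$
where $h_t=1$ for $t>n$. A *probe at time $p$*, with positive function $\phi$, is the pair of potentials
$$G_{p+\ell-1}=\phi,\qquad G_{p+\ell}=1/\phi .$$
They cancel in $h_p$, but the window starting at $p$ contains only the first. If $h_p=1$ and $\psi_p=\phi$, the corresponding factor in Lemma 1 is $\mu_p(\phi)/\eta_p(\phi)$. This equals one whenever $\phi$ is constant on the support of $\mu_p$. A probe therefore detects diversity in the population, and diversity depends on $N$.

### 3.1. Variance growth

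**Theorem 1.** *For every $\ell\ge1$, the set $\mathcal U_\ell$ consists of all nonnegative sequences.*

### 3.2. Limit laws

**Theorem 2.** *Let $\ell\ge2$, and choose $v_N\in[0,\infty]$ arbitrarily for each $N\ge1$. There is a sequence of positive models on four states along which*
$$\max_p\max_{x,x'}\frac{h_p(x)/\psi_p(x)}{h_p(x')/\psi_p(x')}\longrightarrow1,\tag{3.2}$$
*and the lag-$\ell$ filter satisfies, for every $N$,*
$$\log R_N\Rightarrow\mathcal N(-v_N/2,\,v_N)\quad\text{if }v_N<\infty,\qquad R_N\to0\text{ in probability}\quad\text{if }v_N=\infty .$$
*In particular, any set of positive integers can be the set of $N$ for which the filter is asymptotically exact.*

The proof balances two ways of losing diversity before a probe. A small population loses it through repeated resampling. A large population is more likely to contain a particle which has enormous weight now and negligible weight one step later. Such a particle displaces every particle except the twisted one. In a standard filter this would ruin the estimate, but a lookahead of two steps compensates for it exactly. Diversity is then most likely to survive at one intermediate population size, which we can choose.

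## 4. The standard particle system

### 4.1. Variance growth

**Theorem 3.** *A nonnegative sequence $(u_N)$ belongs to $\mathcal U_0$ if and only if both of the following hold:*

1. *$u_N\ge u_1-\log N$ for all $N$.*
2. *There is a convex, nonincreasing, 1-Lipschitz function $\Gamma$ such that*
$$u_N=\log(1-1/N)+\Gamma\big(\log(N-1)\big),\qquad N\ge2 .$$

In particular, for $2\le N<N'$,
$$\Upsilon_{N'}\le\Upsilon_N+\log\frac{1-1/N'}{1-1/N},$$
and the choice $\Gamma\equiv\log2$, $u_1=0$ shows that this is sharp.

The zero sequence corresponds to $\Gamma(t)=\log(1+e^{-t})$, which is strictly convex with slopes in $(-1,0)$. Hence every sufficiently small nonnegative sequence supported on $\{1,\dots,K\}$ lies in $\mathcal U_0$. Every strict ordering of $\Upsilon_1,\dots,\Upsilon_K$ therefore occurs.

### 4.2. Asymptotic exactness

**Theorem 4.** *Consider the standard filter.*

1. *Along any sequence of models, asymptotic exactness with $N'$ particles implies asymptotic exactness with every $N<N'$.*
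2. *For every $K\ge0$, there is a sequence of two-state models along which, in probability, $R_N\to1$ for $N\le K$ and $R_N\to0$ for $N>K$.*

Part (1) has an equivalent uniform form. For $N<N'$ and $\varepsilon>0$ there is a $\delta>0$ such that, for every model and every horizon,
$$\mathsf E|R_{N'}-1|\le\delta\quad\Longrightarrow\quad\mathsf E|R_N-1|\le\varepsilon.\tag{4.1}$$

The proof shows that an accurate standard filter is close in total variation to a population which evolves without selection. It then compares the genealogies of such populations at two sizes.

**Proposition 5.** *Suppose the observations are generated by the hidden Markov model, and let $\mathbb E$ average over them as well as over the standard filter. Then, for every $N$,*
$$\mathbb E|R_N-1|\le2\big(\mathbb E|R_1-1|\big)^{1/2}.$$
*Along any sequence of such models, the filter is asymptotically exact either for all $N$ or for none.*

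## 5. Discussion

### 5.1. Sequential importance sampling

With $N=1$, the standard filter is importance sampling with a single path. By Theorem 4, no fixed number of interacting particles can be asymptotically exact unless a single path already is. Twisting removes this restriction: Theorem 2 allows failure with one particle and exactness with every larger number.

### 5.2. Auxiliary particle filters

An auxiliary particle filter is the standard filter of a transformed model [8], [14, Section 4.3]. It therefore obeys Theorem 4(1), and it obeys the constraints of Theorem 3 when the transformed model is stationary. So using a lookahead function to guide all the particles and using it to twist one allow different kinds of dependence on $N$.

### 5.3. Choosing the number of particles

The limit law in Theorem 2 is the noise model used in [6] to tune pseudo-marginal algorithms. For twisted filters, even this law together with (3.2) gives no model-free way to extrapolate the variance from one value of $N$ to another. For standard filters, a small pilot run can appear perfect while a slightly larger run fails.

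### 5.4. Limitations and extensions

The examples are constructed for the purpose, and their mixing constants deteriorate along each sequence. They are consistent with convergence as $N\to\infty$ in a fixed model. They use time-dependent kernels and data not drawn from the model, both of which the setting of [14] permits.

We have treated only multinomial resampling at every step. We have not determined which sets of $N$ can be asymptotically exact when $\ell=1$, or whether $\delta$ in (4.1) can be chosen to depend only on $\varepsilon$ and $N'/N$.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Fix $K$ and $\ell\ge1$. Below, $c$ and $C$ are positive constants depending only on these. For $j\le K$ and $\kappa\ge1$, we construct a finite model with horizon $j(\ell+1)$ such that
$$c\kappa\le V_j\le C\kappa,\qquad V_N\le1\quad(N\le K,\ N\ne j).\tag{A.1}$$

*The model.* Let $q$ be small and put $\delta=\kappa q^{2j-1}$. At time 0 the state is *marked* with probability $\delta$. At time 1 it becomes a pair $(i,b)\in\{0,\dots,j-1\}\times\{0,1\}$, and it does not move again. We call $i$ the label.

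An unmarked state moves to $(0,0)$. A marked state draws a uniform label and, independently, takes $b=1$ with probability $q$.

Place probes at the times $p_i=1+i(\ell+1)$, for $0\le i<j$, with
$$\phi_0=q^{(j+1)b},\qquad \phi_i=\begin{cases}1&\text{on label }i,\\ q^2&\text{otherwise,}\end{cases}\qquad(i\ge1).$$
All other potentials equal one.

Then $h_p=1$ except that $h_{p_i+\ell}=1/\phi_i$, and $\psi_0=1$. By (3.1) and Lemma 1,
$$R_N=\prod_{i=0}^{j-1}\frac{\mu_{p_i}(\phi_i)}{\eta_{p_i}(\phi_i)} .$$
We estimate $V_N=\mathsf E^h[R_N-1]$. Under $\mathsf P^h$, generations 0 and 1 are untwisted.

*Upper bound.* We have $R_N=1$ unless some initial particle is marked, an event of probability at most $N\delta$.

The factor with $i=0$ is at most $N$ unless every particle of generation 1 has $b=1$. That event has probability at most $N\delta q^N$, and on it the factor is at most $q^{-j-1}$.

For $i\ge1$, the $i$th factor is at most $N$ if label $i$ occurs in generation $p_i$. It equals one if the label is absent from generation $p_i-1$. In the remaining case the label is lost at time $p_i$, and the factor is at most $q^{-2}$. At most $\min(N,j)-1$ labels can be lost. Therefore
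$$V_N\le C\delta\,(1+q^{N-j-1})\,q^{2-2\min(N,j)}\le\begin{cases}C\kappa q^{\,j-N},&N\le j,\\ C\kappa q,&j<N\le K.\end{cases}$$

*Lower bound.* Let $N=j$, and consider the following history. Some initial particle is marked. The particles of generation 1 all have $b=1$ and have distinct labels. Each label $i\ge1$ is present until time $p_i-1$ and absent at time $p_i$.

Along this history, $\phi_i$ is constant on the population from time $p_i$ onward. Every generation after the first two is therefore drawn by uniform resampling, and the history has probability at least $c\delta q^j$. On it,
$$R_j\ge(1-q)\,q^{-j-1}(jq^2)^{1-j}.$$
Thus $V_j\ge c\kappa-j\delta$. Taking $q$ small proves (A.1).

*Conclusion.* Given $u_1,\dots,u_K\ge0$ and a large integer $m$, concatenate these models with $\kappa=e^{mu_j}$ for $j=1,\dots,K$. Pad to $m$ time steps with potentials equal to one. By Lemma 2(1),
$$\log(1+V_N)=mu_N+O(1),\qquad N\le K,$$
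uniformly in $m$. Embed all states in one finite set, make the model positive by Lemma 2(3), and apply Lemma 2(2). This gives $\Upsilon_N=u_N+O(1/m)$ for $N\le K$. ∎

### A.2. Proof of Theorem 2

The states are $(\sigma,b)\in\{-1,1\}\times\{0,1\}$. For $j\le K$ and $\varepsilon>0$, we construct a model in which $\psi_p=h_p$ at all times but one, $|h_p/\psi_p-1|\le\varepsilon$ at that time, and
$$|R_N-1|\le\varepsilon\ \text{ for all }N,\qquad V_j>0,\qquad V_N\le\varepsilon V_j\quad(N\le K,\ N\ne j).\tag{A.2}$$
In each case the chain never moves, $\sigma$ is uniform and independent of $b$, and $\delta>0$ is fixed and small enough in terms of $\varepsilon$.

*The case $j\ge2$.* Let $b=0$ with probability $q$. Put $G_0=L^b$ and $G_1=L^{-2b}$. Place a probe with $\phi=1+\delta\sigma$ at time $T\ge2$, and set all other potentials to one.

Then $h_0=L^{-b}$, $h_1=L^{-2b}$, and $h_p=1$ for $2\le p<T+\ell$. Since $\ell\ge2$, (3.1) gives $\psi_p=h_p$ for $p\ne T$. With $y_p=\mu_p(\sigma)$, we obtain
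$$R_N=\frac{1+\delta y_T}{1+\delta y_{T+1}} .$$

Under $\mathsf P^h$, for $2\le p\le T$, the variable $y_{p+1}$ is conditionally an average of $N$ independent signs of mean $y_p$. Using
$$\frac xy-1=\frac{x-y}x+\frac{(x-y)^2}{xy},$$
we find that $V_N$ lies between $(1+\delta)^{-2}$ and $(1-\delta)^{-2}$ times
$$\delta^2\,\mathsf E^h(y_{T+1}-y_T)^2=\frac{\delta^2}N\Big(1-\frac1N\Big)^{T-2}\mathsf E^h(1-y_2^2).\tag{A.3}$$

Let $L\to\infty$. With probability tending to one, the twisted particles at times 0 and 1 have $b=0$. There are then two possibilities.

- The other initial particles all have $b=0$, which has probability $q^{N-1}$. The first two generations are then unweighted, and $1-y_2^2$ has conditional mean $(1-1/N)^2$.
- Some initial particle has $b=1$. With probability tending to one, all the untwisted particles at time 1 then have $b=1$. The measure $\mu_2$ concentrates on the twisted particle, so $y_2^2\to1$.

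Hence (A.3) tends to
$$\delta^2N^{-1}q^{N-1}(1-1/N)^T .$$
Choose $q=\exp\{-T/(j(j-1))\}$. The limit is zero for $N=1$. For $N\ge2$ it equals $\delta^2N^{-1}e^{Tf(N)}$, where
$$f(x)=\log\Big(1-\frac1x\Big)-\frac{x-1}{j(j-1)} .$$
This function is strictly concave on $(1,\infty)$, and $f'(j)=0$. Taking $T$ large, and then $L$ large, gives (A.2).

*The case $j=1$.* Let $b=1$ with probability $q$. Put $G_0=q^b$ and $G_\ell=1+\delta b$, with all other potentials equal to one. Then $\psi_p=h_p$ for $p\ge1$, and
$$R_N=\frac{1+\delta\hat b}{1+\delta\bar b},\qquad \hat b=(\psi_0\cdot\eta_0)(b),\quad\bar b=(\psi_0\cdot\mu_0)(b)=\mathsf E^\psi\hat b .$$
For $N=1$, $\operatorname{Var}\hat b=\bar b(1-\bar b)$.

For $N\ge2$, we have $\hat b\le Nq$ unless all particles have $b=1$, and that event has probability $\bar bq^{N-1}$. So $\mathsf E^\psi\hat b^2\le(N+1)q\bar b$. Taking $q$ small gives (A.2).

*Conclusion.* For each $K$, take $\varepsilon=K^{-3}$, and write $V_N^{(j)}$ for the variances of the $j$th model. For every $j\le K$, concatenate $\lfloor\min(v_j,K)/V_j^{(j)}\rfloor$ copies of that model.

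For $N\le K$, the variances of the resulting independent factors sum to a number between $\min(v_N,K)-\varepsilon^2$ and $\min(v_N,K)+1/K$. Lemma 3 gives the limit laws as $K\to\infty$, and (3.2) holds by construction. By Lemma 2(3), a sufficiently small perturbation at each stage makes the models positive without changing these limits. ∎

### A.3. Proof of Theorem 3

We use the second moment formula of Cérou, Del Moral and Guyader [5]; see also [9]:
$$\mathsf E[(Z^N)^2]=\sum_{S\subseteq\{0,\dots,n\}}N^{-|S|}(1-1/N)^{n+1-|S|}\,w(S),\qquad w(S)=E\prod_{p=0}^nG_p(X_p)G_p(X_p').\tag{A.4}$$
Here $X$ is the hidden chain. The chain $X'$ is set equal to $X_p$ at each time $p\in S$, and at other times it moves independently according to $M_p$. The formula follows by induction from
$$\mathsf E[\eta_p\otimes\eta_p\mid\text{past}](dx,dx')=(1-1/N)\mu_p(dx)\mu_p(dx')+N^{-1}\mu_p(dx)\delta_x(dx').$$

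*Necessity.* Retaining only $S=\{0,\dots,n\}$ gives $1+V_N\ge N^{-n-1}(1+V_1)$, and hence (1).

For $N\ge2$, (A.4) gives
$$\frac{\log(1+V_N)}{n+1}=\log\Big(1-\frac1N\Big)+\Gamma_n(\log(N-1)),\qquad\Gamma_n(t)=\frac1{n+1}\log\sum_Se^{-t|S|}\frac{w(S)}{Z^2}.$$
Each $\Gamma_n$ is convex with slopes in $[-1,0]$. The Arzelà–Ascoli theorem yields (2) for $(\Upsilon_N)$, and then for pointwise limits of such sequences.

*Sufficiency.* Fix $K$. For $2\le j\le K$, let $s_j-\rho_jt$ be a supporting line of $\Gamma$ at $\log(j-1)$, with $\rho_j\in[0,1]$. Then
$$s_j+\rho_j\log(1/N)+(1-\rho_j)\log(1-1/N)\le u_N\qquad(N\ge2),\tag{A.5}$$
with equality at $N=j$. For large $m$, choose integers $2\le k_j\le m-1$ with $k_j/m\to\rho_j$. Put $s_1=u_1$ and $k_1=m$.

We construct a model with horizon $m$, temporarily allowing zero potentials. Its states are $\circ$, $\dagger$, and $a_j,d_j$ for $j\le K$. The potential at $\dagger$ is always zero. Unless stated otherwise, states do not move and the other potentials equal one.

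The chain starts at $a_j$ with probability $\delta_j=e^{ms_j}L^{-k_j}$, where $L$ is large, and at $\circ$ otherwise. At a *narrow* time $p$ for $a_j$, that state stays put with probability $1/L$ and otherwise moves to $\dagger$, and $G_p(a_j)=L$.

- For $a_1$, the times $1,\dots,m$ are narrow.
- For $j\ge2$, the times $1,\dots,k_j-1$ are narrow. At time $k_j$, the state $a_j$ stays put or moves to $d_j$ with equal probabilities. We set $G_{k_j}(a_j)=2$, $G_{m-1}(d_j)=2L$ and $G_m(d_j)=0$.

Only the constant paths at $\circ$ and at the $a_j$ contribute to $Z$. The path at $a_j$ contributes $\delta_j$, so $Z=1$.

To evaluate $w(S)$, condition on one of these paths for $X$, and split $X'$ into stretches beginning at the elements of $S$. The stretch before the first element has mean weight $1+O(L\sum_j\delta_j)$, which tends to one as $L\to\infty$. A stretch starting from $\circ$ has weight one.

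A stretch starting from $a_j$ at time $p$ has mean weight $G_p(a_j)$ times a factor in $[1,3/2]$, with one exception. If $j\ge2$, $p<k_j$, and the next element of $S$ is $m$, the factor is $1+L$.

It follows that, for $j\ge2$, the mean weight of $X'$ given $X\equiv a_j$ is $(1+o(1))L^{k_j}$ when
$$S\setminus\{0\}=\{1,\dots,k_j-1\}\cup\{m\},$$
and is $O(L^{k_j-1})$ for every other $S$. The same holds for $j=1$. So as $L\to\infty$, (A.4) gives
$$1+V_N\longrightarrow1+\sum_{j=1}^Ke^{ms_j}N^{-k_j}(1-1/N)^{m-k_j},$$
with $0^0=1$.

By (A.5), condition (1) and nonnegativity, the logarithm of the right side divided by $m+1$ tends to $u_N$ for each $N\le K$. Both $Z$ and (A.4) are polynomials in the transition probabilities and potentials. We may therefore make all of these strictly positive with an arbitrarily small effect, and apply Lemma 2(2). ∎

### A.4. Proof of Theorem 4

Limits are taken along the sequence of models. The symbol $\asymp$ denotes bounds in both directions with constants depending only on the number of particles.

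Let $H(\alpha,\beta)=1-\int\sqrt{d\alpha\,d\beta}$ be the squared Hellinger distance. It does not increase on taking marginals, and it satisfies
$$H(\alpha,\gamma)\le2H(\alpha,\beta)+2H(\beta,\gamma),\qquad H(\alpha,\beta)\le H(\alpha^{\otimes N},\beta^{\otimes N})\le NH(\alpha,\beta).$$
The next criterion is classical [7, Chapter V]. We include its short proof.

**Lemma 4.** *Let $P,Q$ be laws of a finite sequence. Suppose their conditional laws for term $p$ given the past are equivalent, with squared Hellinger distance $H_p$. Then $\|P-Q\|_{TV}\to0$ if and only if $\sum_pH_p\to0$ in $P$-probability. By symmetry, $Q$-probability may be used instead.*

*Proof.* Let $L_p$ be the likelihood ratio $dQ/dP$ up to time $p$. Then $\sqrt{L_p}\big/\prod_{t\le p}(1-H_t)$ is a $P$-martingale of mean one. Hence
$$E\Big[\sqrt{L_n}\sum_pH_p\Big]\le1-E\sqrt{L_n},$$
which proves necessity.

For sufficiency, stop just before the predictable sum $\sum H_t$ exceeds $\varepsilon$. At this stopping time $\tau$, we have $E\sqrt{L_\tau}\ge1-\varepsilon$, so $E(\sqrt{L_\tau}-1)^2\le2\varepsilon$. Also $P(\tau=n)\to1$. Thus $L_n\to1$ in probability, and hence in $L^1$. ∎

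We may assume that $X_0$ is deterministic, by adding a first time step. Let $M^h_p(x,\cdot)=h_p\cdot M_p(x,\cdot)$.

Let $\mathsf Q_N$ be the law of the *neutral* system of $N$ particles. Each particle chooses its parent uniformly and then moves by $M^h_p$, independently of the others. We include the parent indices in both $\mathsf P$ and $\mathsf Q_N$.

*Step 1: reduction to the neutral system.* Given generation $p<n$, define three laws for a parent index $a$ and a new position $z$:
$$\alpha_p=\frac{G_p(\zeta_p^a)}{N\eta_p(G_p)}M_{p+1}(\zeta_p^a,dz),\qquad\alpha_p^h=\frac{h_p(\zeta_p^a)}{N\eta_p(h_p)}M^h_{p+1}(\zeta_p^a,dz),\qquad\alpha_p^\circ=\frac1NM^h_{p+1}(\zeta_p^a,dz).$$
The transitions of $\mathsf P$ and $\mathsf Q_N$ are $\alpha_p^{\otimes N}$ and $(\alpha_p^\circ)^{\otimes N}$. Moreover,
$$\frac{d\alpha_p^h}{d\alpha_p}=\xi(z):=\frac{h_{p+1}(z)}{\mu_{p+1}(h_{p+1})}.$$
Put
$$e_p=H(\alpha_p,\alpha_p^h),\qquad s_p=H(\alpha_p^h,\alpha_p^\circ),\qquad c_p=H(\alpha_p,\alpha_p^\circ).$$
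We claim that
$$R_N\to1\text{ in }\mathsf P\text{-probability}\iff\sum_p(c_p+s_p)\to0\text{ in }\mathsf Q_N\text{-probability}.\tag{A.6}$$

Let $F(t)=\frac12(\sqrt t-1)^2$, so that $e_p=\mu_{p+1}(F(\xi))$. The squared Hellinger distance between the transitions of $\mathsf P$ and $\mathsf P^h$ is $EF(\bar\xi)$, where $\bar\xi$ averages $N$ independent copies of $\xi$.

Convexity gives $EF(\bar\xi)\le e_p$. Conditioning on the first copy gives
$$EF(\bar\xi)\ge EF\big(1+(\xi-1)/N\big)\ge e_p/(4N^2),$$
where the last step uses $2F(1+t)=t^2/(1+\sqrt{1+t})^2$. By Lemmas 1 and 4, $R_N\to1$ if and only if $\sum_pe_p\to0$ in $\mathsf P$-probability.

Let $\varrho(t)=\min(1,\log^2t)$. Then $\varrho(t/t')\le2\varrho(t)+2\varrho(t')$ and $\varrho\le CF$. For a probability vector $\pi$ with positive entries,
$$H(\pi,\mathrm{uniform})\asymp\sum_{i,i'}\varrho(\pi_i/\pi_{i'}).\tag{A.7}$$
Indeed, near the uniform vector both sides are comparable to the squared Euclidean distance from it. Elsewhere both lie between positive constants.

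Now $s_{p+1}$ is the left side of (A.7) for $\pi_i\propto\xi(\zeta^i_{p+1})$. Hence $\mathsf E[s_{p+1}\mid\text{past}]\le Ce_p$, and $s_0=0$. Stopping before $\sum e_p$ exceeds $\varepsilon$ gives
$$\mathsf P\Big(\sum_ps_p>\sqrt\varepsilon\Big)\le C\sqrt\varepsilon+\mathsf P\Big(\sum_pe_p>\varepsilon\Big).$$
Since $c_p\le2e_p+2s_p$ and $e_p\le2c_p+2s_p$, we conclude that $R_N\to1$ if and only if $\sum_p(c_p+s_p)\to0$ in $\mathsf P$-probability.

By Lemma 4, this convergence under either $\mathsf P$ or $\mathsf Q_N$ implies $\|\mathsf P-\mathsf Q_N\|_{TV}\to0$. This proves (A.6).

*Step 2: a function of pairs which does not depend on $N$.* Put
$$\kappa_p(x)=H\big(M_{p+1}(x,\cdot),M^h_{p+1}(x,\cdot)\big).$$
Let $g_p$ be the squared Hellinger distance between the parent marginal of $\alpha_p$ and the uniform vector, so that $g_p\le c_p$.

The intermediate law $N^{-1}M_{p+1}(\zeta_p^a,dz)$ is at squared distance $g_p$ from $\alpha_p$ and $\eta_p(\kappa_p)$ from $\alpha_p^\circ$. Hence $c_p\asymp g_p+\eta_p(\kappa_p)$.

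Define
$$\chi_p(x,x')=\frac14\Big[\varrho\Big(\frac{h_p(x)}{h_p(x')}\Big)+\varrho\Big(\frac{G_p(x)}{G_p(x')}\Big)+\kappa_p(x)+\kappa_p(x')\Big].$$
Then $0\le\chi_p\le1$, and for every $y$,
$$\chi_p(x,x')\le2\chi_p(y,x)+2\chi_p(y,x').\tag{A.8}$$
By (A.6) and (A.7), the filter is asymptotically exact with $N$ particles if and only if
$$\Sigma_N:=\sum_{p<n}\sum_{i,i'}\chi_p(\zeta_p^i,\zeta_p^{i'})\to0\quad\text{in }\mathsf Q_N\text{-probability}.$$

*Step 3: comparison of two population sizes.* We distinguish one line of descent, as in [2, 10]. Relabel the neutral system backwards in time so that particle 1 always has parent 1. This leaves $\Sigma_N$ unchanged, and the other parent indices remain independent and uniform.

The path $U=(\zeta_p^1)_p$ is a Markov chain with kernels $M^h_p$, whatever $N$ is. Extend the genealogy to negative times, with all particles at the initial point.

The ancestral line of a particle $\zeta_p^i$ with $i\ne1$ first reaches particle 1 after $t\ge1$ backward steps with probability $N^{-1}(1-1/N)^{t-1}$. Given this event and $U$, its position has law $M^h_{p-t+1}\cdots M^h_p(U_{p-t},\cdot)$. Let $A_{p,t}$ be the integral of $\chi_p(U_p,\cdot)$ under this law, and put $A_{p,0}=\chi_p(U_p,U_p)$. These functions of $U$ do not depend on $N$. By (A.8),
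$$E[\Sigma_N\mid U]\le4N\sum_p\sum_{t\ge0}(1-1/N)^tA_{p,t}.\tag{A.9}$$

Suppose $\Sigma_{N'}\to0$ in probability, with $N'>N$. By the conditional Markov inequality, it suffices to show that the right side of (A.9) tends to zero in probability. The terms with $t=0$ are controlled by $\sum_pA_{p,0}\le\Sigma_{N'}$.

For the other terms, work in the system of size $N'$. Let $T_p$ be the number of backward steps just described, for $\zeta_p^2$. Put $\omega(t)=(1+t)^{-2}$ and
$$W_p=\omega(T_p)\,\chi_p(U_p,\zeta_p^2),\qquad W=\sum_pW_p\le\Sigma_{N'},\qquad\overline W=E[W\mid U].$$

Let $p\le p'$. The variable $W_{p'}\mathbf 1\{T_{p'}\le p'-p\}$ involves only $U$ and a branch leaving $U$ at or after time $p$. It is therefore independent of $W_p$ given $U$. On the complementary event, $W_{p'}\le\omega(p'-p+1)$. Since $\sum_{t\ge1}\omega(t)<1$,
$$E[W^2\mid U]\le2\overline W^2+2\overline W .$$
The Paley–Zygmund inequality gives
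$$P\big(W\ge\overline W/2\mid U\big)\ge\frac{\overline W}{8(1+\overline W)} .$$
As $W\to0$ in probability, it follows that $\overline W\to0$ in probability.

Finally,
$$\overline W=\sum_p\sum_{t\ge1}\frac{\omega(t)}{N'}\Big(1-\frac1{N'}\Big)^{t-1}A_{p,t}.$$
Because $N<N'$, these coefficients are at least $c(1-1/N)^t$, with $c>0$ depending only on $N$ and $N'$. So the right side of (A.9) tends to zero in probability. This proves part (1).

*Part (2).* Let the state be a uniform sign $\sigma$ which never moves, and put $\phi=1+\delta\sigma$. Take $G_{T-1}=\phi$ and $G_T=1/\phi$, with all other potentials equal to one. Then
$$R_N=\eta_{T-1}(\phi)\,\eta_T(1/\phi)=1+O(\delta).$$
Given generation $T-1$, its mean is one and its variance is
$$\frac{\eta_{T-1}(\phi)\,\eta_{T-1}(1/\phi)-1}N=\frac{\delta^2\,(1-\eta_{T-1}(\sigma)^2)}{N(1-\delta^2)} .$$
Hence
$$V_N=\frac{\delta^2\,(1-1/N)^T}{N(1-\delta^2)} .$$

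For $K\ge1$, choose $\theta$ strictly between $1-1/K$ and $1-1/(K+1)$. Put $\delta=1/T$, concatenate $\lceil T^2\theta^{-T}\rceil$ copies, and let $T\to\infty$. The sum of the variances tends to zero for $N\le K$ and to infinity for $N>K$. Lemma 3 gives the result.

For $K=0$, concatenate $\lceil\delta^{-3}\rceil$ copies of the one-step model $G_0=\phi$, for which $V_N=\delta^2/N$, and let $\delta\to0$. ∎

### A.5. Proof of Proposition 5

Write $G_p=g_p(\cdot,Y_p)$, where $g_p(x,\cdot)$ is the strictly positive observation density. Draw $(X,Y)$ from the hidden Markov model. At each time $p$, place $X_p$ at a uniformly chosen particle index, and draw the other particles independently from $\mu_p$. Let $\mathbb E^*$ denote expectation under this construction.

This is conditional sequential Monte Carlo with a reference path drawn from the posterior. By [2, Section 4], the particles given $Y$ have density $R_N$ with respect to the standard law. In particular,
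$$\mathbb E^*[1/R_N]=1,\qquad\mathbb E^*|1/R_N-1|=\mathbb E|R_N-1| .$$

Put $B=Z/\prod_pg_p(X_p,Y_p)$. The case $N=1$ gives $\mathbb E^*B=1$ and $\mathbb E^*|B-1|=\mathbb E|R_1-1|$.

Given the earlier observations, and the hidden states and particles up to time $p$, the observation $Y_p$ has density $g_p(X_p,\cdot)$. Successive conditioning therefore gives
$$\mathbb E^*[R_NB]=\mathbb E^*\prod_p\frac{\eta_p(g_p(\cdot,Y_p))}{g_p(X_p,Y_p)}=1 .$$
Consequently,
$$\mathbb E^*\big(R_N^{-1/2}-\sqrt{R_NB}\big)^2=2-2\,\mathbb E^*\sqrt B=\mathbb E^*(\sqrt B-1)^2\le\mathbb E|R_1-1| .$$
The stated bound follows on applying the Cauchy–Schwarz inequality to the two terms in
$$1/R_N-1=R_N^{-1/2}\big(R_N^{-1/2}-\sqrt{R_NB}\big)+(\sqrt B-1).$$

Suppose the filter is asymptotically exact for some $N$. Applying (4.1) conditionally on $Y$, and then bounded convergence, gives $\mathbb E|R_1-1|\to0$. The bound just proved then gives exactness for every $N$. ∎

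## References

1. Ala-Luhtala, J., Whiteley, N., Heine, K. and Piché, R. (2016). An introduction to twisted particle filters and parameter estimation in non-linear state-space models. *IEEE Trans. Signal Process.* **64**.
2. Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72**, 269–342.
3. Andrieu, C. and Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.* **26**, 2661–2696.
4. Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**.
5. Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 629–649.
6. Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* **102**, 295–313.
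7. Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
8. Johansen, A. M. and Doucet, A. (2008). A note on auxiliary particle filters. *Statist. Probab. Lett.* **78**, 1498–1504.
9. Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105**, 609–625.
10. Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* **23**, 1125–1138.
11. Ning, N. (2026). Twisted block particle filters: a local particle-system change of measure for high-dimensional state-space models. arXiv:2611.28848.
12. Persing, A. and Jasra, A. (2013). Twisting the alive particle filter. arXiv:1308.4462.
13. Sherlock, C., Thiery, A. H. and Lee, A. (2017). Pseudo-marginal Metropolis–Hastings sampling using averages of unbiased estimators. *Biometrika* **104**, 727–734.
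14. Whiteley, N. and Lee, A. (2014). Twisted particle filters. *Ann. Statist.* **42**, 115–141.
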